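# The redundancy of log-concave sources over large alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Digitizing an analog source at high resolution produces strings over a large alphabet, where universal compression is costly unless something is known about the source. A standard nonparametric assumption is that its density is log-concave. We show that if an unknown log-concave density on a given interval is quantized to $k$ equal cells, and $k/n^{1/5}\to\infty$, then the worst-case redundancy of $n$ independent samples is $\log_2k+(c\log_2e+o(1))n^{1/5}$ bits. Here $c=\frac56(675\varpi^4)^{1/5}=6.63\ldots$ and $\varpi$ is the lemniscate constant. Without the term $\log_2k$, the same formula gives the redundancy of unquantized samples whose location and scale are discarded. Both results extend to $s$-concave densities for every fixed $s>-1$, with $c$ multiplied by $(1+s)^{-2/5}$. The main step is an exact evaluation of every coefficient of a generating function, the Gaussian Shtarkov sum of a body of concave functions.

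## 1 Introduction

The distribution of the data to be compressed is seldom known in advance. One therefore fixes a collection $\mathcal P$ of candidate distributions and seeks a single code that does nearly as well as each of them. The least worst-case excess length of such a code is the *redundancy* of $\mathcal P$. By a result of Shtarkov [1], it equals

$$\hat R(\mathcal P)=\log\sum_x\sup_{p\in\mathcal P}p(x).\tag{1}$$

We write $\log$ for the binary logarithm and $\ln$ for the natural one.

For *i.i.d.* strings of length $n$ over a fixed alphabet of size $k$, the redundancy is $\frac{k-1}2\log n+O(1)$, and the constant term is known [2, 3]. This is small compared with $n$ only for small alphabets. For infinite alphabets the redundancy is infinite [4]. Two remedies have been studied.

One is to discard the identities of the symbols and compress only the string's *pattern* [5]. Jevtić, Orlitsky and Santhanam [6] bounded the redundancy of patterns from below by a sum that factors over the symbols, and obtained its exact growth, $(\frac32\log e)n^{1/3}$, from a generating function. The order $n^{1/3}$ was later shown to be correct up to logarithmic factors [7].

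The other is to restrict the shape of the distribution, for example to be monotone or to have few modes [8, 9]. When the alphabet arises by quantizing a real quantity, a natural restriction is that the underlying density be *log-concave*. This covers the Gaussian, Laplace, logistic and uniform densities and their truncations, and involves no smoothness parameter. Log-concavity is the case $s=0$ of *$s$-concavity* [10]. The case $s=1$ gives concave densities, and negative $s$ admits power laws.

For these classes, the metric entropy bounds of Doss and Wellner [11] and of Kim and Samworth [12] point to a redundancy of order $n^{1/5}$. However, the general methods that convert metric entropy to redundancy [13, 14] lose constant factors. To our knowledge, the leading term was not known for any $s$.

In this paper we determine it for every $s>-1$. Let

$$\varpi\stackrel{\rm def}=\int_0^{\pi/2}\frac{d\theta}{\sqrt{\cos\theta}}=2.622\ldots,\qquad c_s\stackrel{\rm def}=\frac56\left(\frac{675\,\varpi^4}{(1+s)^2}\right)^{1/5}.$$

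Let $\mathcal L^n_{s,k}$ consist of the *i.i.d.* distributions obtained by quantizing an $s$-concave density on a given interval to $k$ equal cells. In Theorem 16 we show that for fixed $s>-1$, if $k/n^{1/5}\to\infty$, then

$$\hat R(\mathcal L^n_{s,k})=\log k+(c_s\log e+o(1))\,n^{1/5}.\tag{2}$$

There is no upper limit on $k$. The exponent in the condition on $k$ cannot be lowered, since the redundancy is always at most $k\log(n+1)$. In Theorem 17 we combine the two remedies: discarding the location and scale of an unquantized string leaves a pattern whose redundancy is $(c_s\log e+o(1))n^{1/5}$. For $s=0$, the constant comes from densities close to a multiple of $\cos^{3/2}x$.

Our plan, like that of [6], is to factor a Shtarkov-type sum and evaluate a generating function. On a short interval, the problem is close to that of a concave function observed in Gaussian noise. We prove in Theorem 9 that at signal amplitude $z$, the Shtarkov sum of this Gaussian problem is exactly

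$$G(z)=\sqrt{2\pi}\sum_{m=1}^\infty\frac{5^m-(-1)^m}{(12\sqrt2)^m\,m!\,\Gamma(3m/2)}\,z^{m-1}.\tag{3}$$

Here $m$ counts the knots of the maximum-likelihood fit, and the gaps between knots play the part of the symbols in [6]. Unlike symbols, neighboring gaps interact. The central step is to show that one part of the interaction vanishes in the limit. The rest is carried by a $2\times2$ matrix.

The Gaussian Shtarkov sum of a convex set is its Wills functional, whose coefficients are normalized intrinsic volumes; see Vitale [15] and Mourtada [16]. For sets defined by a constraint on the *first* derivative, these volumes were computed by Gao and Vitale [17] and by Kabluchko and Zaporozhets [18]. Equation (3) is a second-derivative counterpart. The closest results we know at that order concern the maximum of integrated Brownian motion and its planar convex hull [19, 20], which correspond to first and second intrinsic volumes.

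We note that (2) concerns quantized densities. Its lower bound also applies to the larger collection of all log-concave probability mass functions, but we do not claim its upper bound for that collection.

## 2 Log-concave sources and their redundancy

Fix $s>-1$ and let $\alpha=1/(1+s)$. Let $\varphi(y)=(y^s-1)/s$, with $\varphi(y)=\ln y$ when $s=0$, and let $\Phi$ be the inverse of $\varphi$. Then $\Phi(0)=1$ and $(\ln\Phi)'=\Phi^{-s}$.

A density $f$ on $\mathbb R$ is *$s$-concave* if $\{f>0\}$ is an open interval on which $\varphi(f)$ is concave. This concavity is preserved by affine changes of variable and by positive constant factors.

The collection $\mathcal L^n_{s,k}$ consists of the *i.i.d.* distributions on $\{1,\dots,k\}^n$ with marginal

$$p(i)=\int_{i-1}^if,$$

where $f$ is $s$-concave and vanishes outside $[0,k]$.

The *pattern* of a real string $\bar x=x_1\dots x_n$ with $x_1\ne x_2$ is

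$$\Psi(\bar x)\stackrel{\rm def}=\left(\frac{x_i-x_1}{x_2-x_1}\right)_{3\le i\le n}.$$

It describes the string in the units in which the first symbol is $0$ and the second is $1$. For example, $5,7,11,4$ has pattern $3,-\frac12$. We let $\mathcal L^n_{s,\Psi}$ be the collection of distributions induced on patterns by *i.i.d.* sampling from the $s$-concave densities on $\mathbb R$.

For continuous data, the sum in (1) is an integral. To avoid questions of measurability, every Shtarkov sum is understood as the supremum of its values over finite subcollections. For a finite sample space this changes nothing. Applying a function to the data, such as quantization or $\Psi$, cannot increase a Shtarkov sum.

We will describe densities through their quantiles, as in [21]. Let $Q$ be the quantile function of $f$, and

$$J(u)\stackrel{\rm def}=f(Q(u))^{1+s},\qquad0<u<1.$$

Since $Q'=1/f(Q)$,

$$J'(u)=(1+s)\,(\varphi\circ f)'(Q(u)).\tag{4}$$

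Thus $f$ is $s$-concave exactly when $J$ is concave. The *curvature measure* $q\stackrel{\rm def}=-dJ'/J$ is unchanged by increasing affine changes of variable. With $\bar u=\min(u,1-u)$, every positive concave function on $(0,1)$ satisfies

$$|J'(u)|\le J(u)/\bar u.\tag{5}$$

## 3 Preliminaries

The letter $C$ denotes positive constants that depend at most on $s$, unless stated otherwise.

We use two variants of Shtarkov's sum. For a set $\Lambda$ of nonnegative integrable functions, viewed as Poisson intensities, let

$$S(\Lambda)\stackrel{\rm def}=\sum_{j\ge0}\frac1{j!}\int\sup_{\lambda\in\Lambda}e^{-\int\lambda}\prod_{i=1}^j\lambda(x_i)\,dx_1\cdots dx_j.$$

The following properties are immediate from the definition.

- **(P1)** $S$ is monotone, subadditive over unions, invariant under affine changes of variable, and equal to $1$ on a single intensity.
- **(P2)** If the domain is divided into parts, $S(\Lambda)$ is at most the product of the values of $S$ on the restrictions. Equality holds if the restrictions can be chosen independently.
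- **(P3)** If each $\lambda\in\Lambda$ lies below some $\lambda'\in\Lambda'$ with $\int(\lambda'-\lambda)\le t$, then $S(\Lambda)\le e^tS(\Lambda')$.
- **(P4)** The Shtarkov sum of $n$ independent samples from a set $\mathcal F$ of densities is at most $e\sqrt n\,S(n\mathcal F)$, as the term $j=n$ shows.

For a set $K\subset L^2[0,1]$ and a standard Brownian motion $B$, let

$$W(K)\stackrel{\rm def}=\mathbb E\sup_{h\in K}\exp\left(\int h\,dB-\tfrac12\|h\|^2\right).$$

If $K$ lies in a $d$-dimensional Euclidean space, completing the square gives

$$W(K)=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(y,K)^2/2}\,dy.\tag{6}$$

Hence $W$ is invariant under isometries, subadditive over unions, and multiplicative over orthogonal sums. A segment of length $z$ has $W=1+z/\sqrt{2\pi}$.

We rely on two known theorems.

**Theorem 1.** [**Mourtada** [16, Theorem 1.2]] If $K'$ is the image of $K$ under a $1$-Lipschitz map, then $W(K')\le W(K)$. □

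The cited theorem is stated for subsets of Euclidean space, which suffices by our convention on finite subcollections.

**Theorem 2.** [**Komlós, Major and Tusnády** [22]; see [23, Section 7.5]] A unit-rate Poisson process $\Pi$ and a standard Brownian motion $B$ can be coupled so that for all $T>1$ and $x>0$,

$$\Pr\Big(\sup_{t\le T}|\Pi(t)-t-B(t)|>C\ln T+x\Big)\le Ce^{-x/C}.\qquad\square$$

Let $\|h\|_V$ be the sum of $\sup|h|$ and the total variation of $h$. By integration by parts, $|\int h\,dX|\le\|h\|_V\sup|X|$ when $X(0)=0$.

**Lemma 3.** For every $b$, the functional $W$ is uniformly continuous, in the Hausdorff distance of $L^2$, on the nonempty subsets of $\{h:\|h\|_V\le b\}$.

**Proof** For any smooth $\tilde B$ with $\tilde B(0)=0$,
$$\Big|\int h\,dB\Big|\le\|h\|_V\sup|B-\tilde B|+\|h\|\,\|\tilde B'\|.$$
Hence $\int h\,dB-\frac12\|h\|^2$ is almost surely uniformly continuous on this ball. It is at most $b\sup|B|$, and dominated convergence applies. □

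The next lemma is a four-function form of the Prékopa–Leindler inequality. Inequalities of this type appear in [24], and we use the usual transport proof. Products of vectors are taken coordinatewise.

**Lemma 4.** Let $\theta\in[0,1]^d$, and let $f_1,f_2,g_1,g_2\ge0$ be Borel functions on $\mathbb R^d$, each bounded by a multiple of a Gaussian density. If for all $x,y$,
$$f_1(x)f_2(y)\le g_1(\theta x+(1-\theta)y)\;g_2((1-\theta)x+\theta y),$$
then $\int f_1\int f_2\le\int g_1\int g_2$.

**Proof** Let $d=1$. We may assume that $f_1,f_2$ are probability densities. Their quantile functions $x(t),y(t)$ satisfy $f_1(x)x'=f_2(y)y'=1$ almost everywhere. The functions $v=\theta x+(1-\theta)y$ and $w=(1-\theta)x+\theta y$ are increasing, and $v'w'\ge x'y'$. By the Cauchy–Schwarz inequality,
$$\int g_1\int g_2\ge\left(\int_0^1\sqrt{g_1(v)v'\,g_2(w)w'}\,dt\right)^2\ge1.$$
For $d>1$, this case shows that the hypothesis survives integration over one coordinate. The lemma follows by induction. □

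## 4 The generating function

Let $\mathcal C$ be the set of continuous concave functions $g$ on $[0,1]$ with
$$g(0)=g(1)=0,\qquad g'(0)-g'(1)\le1.$$
They satisfy $0\le g\le1$ and $|g'|\le1$. Let $\overline{\mathcal C}=\{g-\int g:g\in\mathcal C\}$. For $z\ge0$, our generating function is
$$G(z)\stackrel{\rm def}=W(z\overline{\mathcal C}).$$

To expand it, we discretize. On the cycle $\mathbb Z_N$, write $\Delta h(x)=h(x+1)-2h(x)+h(x-1)$. Let $e_x$ be the unit vectors, and let $\mathbb R^N_0$ be the space of vectors with sum zero. Centering the vectors $(N^{-1/2}g(x/N))_{0\le x<N}$, for $g\in z\mathcal C$, gives exactly the simplex
$$\Sigma_N=\{h\in\mathbb R^N_0:\ \Delta h\le zN^{-3/2}e_0\}.$$
The map $h\mapsto\sqrt N\,h(\lfloor Nt\rfloor)$ is an isometry into $L^2[0,1]$. By Lemma 3,

$$G_N(z)\stackrel{\rm def}=W(\Sigma_N)\longrightarrow G(z)\qquad(N\to\infty).\tag{7}$$

The faces of $\Sigma_N$ correspond to the nonempty sets $T=\{t_1,\dots,t_m\}\subset\mathbb Z_N$ of *knots*, the points where the constraint is slack. Let $\bar\ell=(\ell_1,\dots,\ell_m)$ be the gaps between successive knots, and define

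$$Z(\bar\ell)\stackrel{\rm def}=(2\pi)^{-(\ell_1+\dots+\ell_m)/2}\int_{H\ge0,\ H|_T=0}e^{-\|\Delta H\|^2/2}\,dH.\tag{8}$$

Integrals of this kind are partition functions of the Laplacian wetting model [25].

Let $P_N(\bar\ell)$ be the Gram matrix of the $m$ *hat functions* on $\mathbb Z_N$. These equal $1$ at one knot, vanish at the others, and are linear between knots.

**Lemma 5.** $G_N(z)=\sum_{m=1}^Ng_N(m)z^{m-1}$, where
$$g_N(m)=\frac{\sqrt{2\pi}}{m!}\,N^{1-3m/2}\sum_{\substack{\ell_1+\dots+\ell_m=N\\ \ell_i\ge1}}\det P_N(\bar\ell)\;Z(\bar\ell)\prod_{i=1}^m\ell_i^2.$$

**Proof** Split the integral (6) according to the face containing the point nearest to $y$. A face with $m$ knots contributes $(2\pi)^{-(m-1)/2}$ times its volume times its *external angle*. The latter is the probability that a standard Gaussian vector orthogonal to the face lies in the normal cone, which here is $\{\Delta H:H\ge0,\ H|_T=0\}$.

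Let $\mathrm{Gr}$ be the Gram determinant of the vectors $b_i=\Delta^{-1}(e_{t_i}-e_{t_1})\in\mathbb R^N_0$, $2\le i\le m$. The face has volume $(zN^{-3/2})^{m-1}\mathrm{Gr}^{1/2}/(m-1)!$.

Let $\xi$ be standard Gaussian in $\mathbb R^N_0$, and solve $\Delta H=\xi$ with $H(t_1)=0$. The nonzero eigenvalues of $-\Delta$ have product $N^2$, and centering maps $\{H(t_1)=0\}$ onto $\mathbb R^N_0$ with Jacobian $N^{-1/2}$. So $H$ has density

$$\sqrt{2\pi}\,N^{3/2}\,(2\pi)^{-N/2}e^{-\|\Delta H\|^2/2}.\tag{9}$$

The variables $H(t_i)=\langle\xi,b_i\rangle$ have joint density $(2\pi)^{-(m-1)/2}\mathrm{Gr}^{-1/2}$ at zero. Given that they vanish, the probability that $H\ge0$ is the external angle. By (9), the product of this density and this probability is $\sqrt{2\pi}N^{3/2}Z(\bar\ell)$. The face therefore contributes
$$\frac{(zN^{-3/2})^{m-1}}{(m-1)!}\;\mathrm{Gr}\cdot\sqrt{2\pi}\,N^{3/2}Z(\bar\ell).$$

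The $b_i$ form a basis of the centered functions $h$ that are linear between knots, with coordinates $\Delta h(t_i)$, $i\ge2$. In the alternative coordinates $h(t_i)-h(t_1)$, the Gram determinant is $\det P_N/N$. To see this, replace the first hat function by the constant $1$, which is the sum of all of them, and project it out. The change from these coordinates to the former ones is, up to sign, the reduced Laplacian of an $m$-cycle with conductances $1/\ell_i$. By the matrix-tree theorem its determinant is $N/\prod\ell_i$. Hence
$$\mathrm{Gr}=N^{-3}\det P_N\prod\ell_i^2.$$
Finally, a sum over sets of $m$ knots is $N/m$ times the sum over $\bar\ell$. □

## 5 Splitting the cycle

We now evaluate $Z$. The constants $C$ in this section are absolute. A single knot is handled by symmetry, which also gives a rough bound in general.

**Lemma 6.** For $\ell\ge1$, $Z(\ell)=(2\pi)^{-1/2}\ell^{-5/2}$. If $N\ge2$ and all $\ell_i\le N$, then
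$$Z(\ell_1,\dots,\ell_m)\le(C\ln N)^{m/2}\prod\ell_i^{-5/2}.$$

**Proof** Under (9), on a cycle of length $\ell$, the minimum of $H$ is attained at a unique point, which is uniformly distributed. Thus $\sqrt{2\pi}\,\ell^{3/2}Z(\ell)=1/\ell$.

At a knot $t$ in (8), $(\Delta H(t))^2\ge H(t-1)^2+H(t+1)^2$ because $H\ge0$. This decouples the gaps and yields
$$Z(\bar\ell)\le\prod_i\sqrt{2\pi}\,Z(\ell_i,1).$$

To bound $Z(\ell,1)$, take a cycle of length $\ell+1$ with $H(0)=0$. Since $\Delta^2H$ has sum zero,
$$-\sum_{x\ne0}\frac{\partial}{\partial H(x)}e^{-\|\Delta H\|^2/2}=-\Delta^2H(0)\,e^{-\|\Delta H\|^2/2}\le4\|\Delta H\|_\infty\,e^{-\|\Delta H\|^2/2}.$$
Integrate over $H\ge0$. The left side produces the boundary terms at $H(x)=0$. On the right side we use the rotation invariance of $\|\Delta H\|_\infty$. We obtain
$$\sum_{x=1}^{\ell}Z(x,\ell+1-x)\le4Z(\ell+1)\,\mathbb E\|\xi\|_\infty\le4Z(\ell+1)\sqrt{2\ln(2\ell+2)}.$$
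Keeping only the term $x=\ell$ completes the proof. □

When the gaps are long, $Z$ factors with no loss at the knots.

**Theorem 7.** Fix $m$. As $N\to\infty$, uniformly over $\sqrt N\le\ell_1,\dots,\ell_m\le N$,
$$Z(\ell_1,\dots,\ell_m)=(1+o(1))\prod_{i=1}^mZ(\ell_i).$$

**Proof** We use induction on $m$, comparing $Z(\ell_1,\dots,\ell_m)$ with $Z(\ell_1)Z(\ell_2,\dots,\ell_m)$.

Both are integrals, with the same normalization, over $m$ nonnegative *strands* $H_i(0),\dots,H_i(\ell_i)$ that vanish at their ends. They differ only in how the strands are joined. In the first, strands $1$ and $2$ are preceded by strands $m$ and $1$ respectively. In the second, these predecessors are exchanged.

Call either integral $I$ and the other $I'$, and let $\mathcal E,\mathcal E'$ be the corresponding sums of squared second differences. We show that

$$I\le(1+o(1))\,I'+CNe^{-(\ln N)^2/2}.\tag{10}$$

This suffices, since by induction $Z(\ell_1)Z(\ell_2,\dots,\ell_m)$ is at least a constant times $N^{-5m/2}$.

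Let $r=\lfloor N^{1/5}\rfloor$ and $R=r^2$, so that $R+2<\sqrt N$ for large $N$. Write $X=H_1$ and $Y=H_2$. Let $X(-1)$ and $Y(-1)$ be the values just before their initial knots in the arrangement $I$. Call $X$ *regular* if
$$\Big|\sum_{y=0}^x\Delta X(y)\Big|\le\sqrt{x+1}\,\ln N\qquad\text{for }0\le x\le R+1,$$
and likewise for $Y$.

Without the positivity constraint, the measure in $I$ has total mass at most $1$. Indeed, dropping the terms of $\mathcal E$ at the knots gives mass $\prod(2\pi)^{-1/2}\ell_i^{-1}$. After normalization, the second differences form a standard Gaussian vector in a linear subspace, so the sum above has variance at most $x+1$. Irregular configurations thus account for at most the last term of (10).

The sum above equals $X(x+1)-X(x)+X(-1)$. For a regular nonnegative configuration, taking $x=0$ shows that $0\le X(-1)\le\ln N$, and similarly for $Y$. Hence $u=X-Y$ satisfies, with $L=4\ln N$,

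$$u(0)=0,\quad|u(-1)|\le L,\quad|u(x+1)-u(x)|\le L\sqrt{x+1}\quad(0\le x\le R+1).\tag{11}$$

We now exchange the two strands gradually. Take the function $\sigma$ of Lemma 8 below, and on $\{-1,\dots,R+2\}$ set
$$\tilde X=\frac{X+Y}2+\sigma\,\frac{X-Y}2,\qquad\tilde Y=\frac{X+Y}2-\sigma\,\frac{X-Y}2.$$
These are nonnegative, and they agree with $X,Y$ beyond $R$. Also $\tilde X(-1)=Y(-1)$ and $\tilde Y(-1)=X(-1)$, as the arrangement $I'$ requires. Let $\tilde H$ be the configuration with $\tilde X,\tilde Y$ in positions $1,\dots,R$ of the first two strands and all other values unchanged. Since $\tilde X+\tilde Y=X+Y$, Lemma 8 gives
$$\mathcal E'(\tilde H)-\mathcal E(H)=\frac12\sum_{x=0}^{R+1}\Big[(\Delta(\sigma u)(x))^2-(\Delta u(x))^2\Big]\le CL^2r^{-\epsilon}=o(1).$$

Fix all variables other than $X(1),\dots,X(R)$ and $Y(1),\dots,Y(R)$. No second difference involves both groups. So the integrand of $I$, restricted to regular configurations, has the form $f_1(X)f_2(Y)$, and that of $I'$ has the form $g_1(X)g_2(Y)$. We have shown that
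$$f_1(X)f_2(Y)\le e^{o(1)}g_1(\tilde X)g_2(\tilde Y).$$
Apply Lemma 4 with $\theta=(1+\sigma)/2$, and integrate over the fixed variables to obtain (10). □

It remains to supply the interpolation used in Theorem 7.

**Lemma 8.** There is an absolute $\epsilon>0$ with the following property. For every integer $r\ge2$ and $R=r^2$, there is $\sigma:\{-1,\dots,R+2\}\to[-1,1]$, with $\sigma(-1)=-1$ and $\sigma(R+1)=\sigma(R+2)=1$, such that (11) implies
$$\sum_{x=0}^{R+1}(\Delta(\sigma u)(x))^2\le\sum_{x=0}^{R+1}(\Delta u(x))^2+CL^2r^{-\epsilon}.$$

**Proof** Let $0<\epsilon\le\frac18$. The constants below do not depend on $\epsilon$. For real $x\ge1$ put
$$\psi(x)=\epsilon\ln\frac x{\sqrt r}+\frac xr,\qquad\sigma=\tanh\psi,\qquad w=1-\sigma^2,$$
and set $\sigma(0)=\sigma(1)$, $\sigma(-1)=-1$. Resetting $\sigma(R+1)$ and $\sigma(R+2)$ to $1$ changes the left side by at most $CL^2r^6e^{-2r}$. We may therefore work with the unmodified $\sigma$.

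We have $w\le4e^{-2\psi}$ and $(\ln w)'=-2\sigma\psi'$, and $w$ increases only where $x<\sqrt r$. Consequently

$$w(x)\le4r^{-\epsilon}\Big(\frac xr\Big)^{-2\epsilon}e^{-2x/r},\qquad w(x)\le Cw(y)\Big(\frac xy\Big)^{1/4}\quad(x\ge y\ge1).\tag{12}$$

Moreover, $w$ changes by a bounded factor over a unit interval, and both $1+\sigma(1)$ and $w(1)$ are at most $Cr^{-\epsilon}$.

Write $\xi=\Delta u$. At $x=0$ we have $\Delta(\sigma u)(0)=-\xi(0)+(1+\sigma(1))u(1)$, whose square is at most $\xi(0)^2+CL^2r^{-\epsilon}$.

For $x\ge1$, $\Delta(\sigma u)=\sigma\xi+\eta$, where
$$\eta(x)=\sum_{\pm}\big(\sigma(x\pm1)-\sigma(x)\big)\big(u(x\pm1)-u(x)\big)+u(x)\Delta\sigma(x).$$
Let $V(x)=\max_{0\le y\le x}|u(y+1)-u(y)|$, so that $|u(x)|\le xV(x)$. From $\sigma'=w\psi'$ and $\sigma''=w(\psi''-2\sigma\psi'^2)$,
$$|\eta(x)|\le Cw(x)\Big(\frac\epsilon x+\frac1r+\frac x{r^2}\Big)V(x).$$
Since $V(x)^2\le2L^2x$,

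$$(\sigma\xi+\eta)^2-\xi^2\le-\frac{w\xi^2}2+\frac{3\eta^2}w\le-\frac{w\xi^2}2+C\epsilon^2\frac{wV^2}{x^2}+CL^2\,\frac{wx}{r^2}\Big(1+\frac xr\Big)^2.\tag{13}$$

By the first bound in (12), the last term sums to at most $CL^2r^{-\epsilon}$.

For the middle term, $V(x)\le|u(1)|+\sum_{y=1}^x|\xi(y)|$, so by Cauchy–Schwarz,
$$V(x)^2\le2L^2+4\sqrt x\sum_{y=1}^x\sqrt y\,\xi(y)^2.$$
The second bound in (12) gives $\sum_{x\ge y}w(x)x^{-3/2}\le Cw(y)y^{-1/2}$. Exchanging the order of summation,
$$\sum_{x=1}^{R+1}\frac{w(x)V(x)^2}{x^2}\le CL^2w(1)+C\sum_{y=1}^{R+1}w(y)\xi(y)^2.$$
For a small enough absolute $\epsilon$, the negative term in (13) absorbs the contribution of the last sum. □

## 6 Evaluation of coefficients

**Theorem 9.** For all $z\ge0$,
$$G(z)=\sqrt{2\pi}\sum_{m=1}^\infty\frac{5^m-(-1)^m}{(12\sqrt2)^m\,m!\,\Gamma(3m/2)}\,z^{m-1}.$$

**Proof** For positive reals $\bar x=(x_1,\dots,x_m)$, let $P(\bar x)$ be the symmetric matrix of the quadratic form
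$$\sum_{i=1}^m\frac{x_i}3\,(y_i^2+y_iy_{i+1}+y_{i+1}^2),\qquad y_{m+1}=y_1.$$
This is the Gram matrix of continuous hat functions. Thus for fixed $m$,
$$\det P_N(\bar\ell)=N^m\big(\det P(\bar\ell/N)+O(1/N)\big).$$

For $\delta<1/m$, the part of $N^{1-m}\sum_{\bar\ell}\prod(\ell_i/N)^{-1/2}$ in which some $\ell_i<\delta N$ is $O(\sqrt\delta)$. Indeed, one gap is at least $N/m$, and the others can be summed freely. By Lemma 6, the terms with some $\ell_i<\sqrt N$ therefore contribute $O(N^{-1/4}(\ln N)^{m/2})$ to $g_N(m)$. Theorem 7 turns the remaining terms into a Riemann sum, which the same estimate controls near the boundary. Hence
$$\lim_{N\to\infty}g_N(m)=\frac{(2\pi)^{(1-m)/2}}{m!}\int_{x_1+\dots+x_m=1}\det P(\bar x)\prod x_i^{-1/2}\,dx_1\cdots dx_{m-1}.$$
The determinant is homogeneous of degree $m$. So the integral equals
$$\frac{\pi^{m/2}}{\Gamma(3m/2)}\;\mathbb E\det P(X_1,\dots,X_m),$$
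where the $X_i$ are independent with density $e^{-x}/\sqrt{\pi x}$.

We claim that
$$\det P(\bar x)=\operatorname{tr}\prod_{i=1}^m\begin{pmatrix}x_i/3&1\\x_i^2/12&x_i/3\end{pmatrix}-2\prod_{i=1}^m\Big(-\frac{x_i}6\Big).$$
For $m=1$ both sides are $x_1$, and for $m=2$ both are $(x_1+x_2)^2/12$. For $m\ge3$, the diagonal entries are $(x_{i-1}+x_i)/3$ and the cyclically adjacent entries are $x_i/6$. In the expansion of the determinant, the two rotations give the last term. Every other nonzero term comes from disjoint adjacent transpositions.

In those terms, split each diagonal entry into its two summands. Each knot is then assigned to the gap on its left or on its right. A gap of length $x$ that receives zero, one or two knots has weight $1$, $x/3$ or $x^2/9-x^2/36=x^2/12$. Summing over the assignments gives the trace.

Since $\mathbb EX_i=\frac12$ and $\mathbb EX_i^2=\frac34$, the expected matrix is
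$$\begin{pmatrix}1/6&1\\1/16&1/6\end{pmatrix},$$
with eigenvalues $\frac5{12}$ and $-\frac1{12}$. It follows that $\mathbb E\det P=(5^m-(-1)^m)/12^m$, which gives the stated coefficient.

Finally, $0\le g_N(m)z^{m-1}\le2^{1-m}G_N(2z)$, and $G_N(2z)$ is bounded by (7). We may thus pass to the limit term by term. □

To join concave pieces we need control of each end slope. Let
$$\mathcal C_0=\{g\in\mathcal C:\ g'(0)\le\tfrac12,\ g'(1)\ge-\tfrac12\},\qquad\gamma\stackrel{\rm def}=\frac56\Big(\frac52\Big)^{2/5}.$$

**Corollary 10.** For $z\ge0$, both $\ln W(z\mathcal C)$ and $\ln W(z\mathcal C_0)$ equal $\gamma z^{2/5}+O(\ln(2+z))$.

**Proof** Since $W\ge1$, only large $z$ need attention. By Stirling's formula, the $m$'th term of (3) is within constant factors of $z^{-1}(em_0/m)^{5m/2}$, where $m_0=\frac13(5z/2)^{2/5}$. The exponent is largest at $m=m_0$, and the terms with $m>2em_0$ are bounded by a geometric series. Therefore
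$$\ln G(z)=\tfrac52m_0+O(\ln z)=\gamma z^{2/5}+O(\ln z).$$

Centering is $1$-Lipschitz, and $z\mathcal C$ lies in the orthogonal sum of $z\overline{\mathcal C}$ and a segment of length $z$. Hence $G(z)\le W(z\mathcal C)\le(1+z)G(z)$.

Let $\mathcal C(a,b)$ be the set of continuous concave functions vanishing at $0$ and $1$ with $g'(0)\le a$ and $g'(1)\ge-b$. Lemma 4 with $\theta=\frac12$, applied to (6), gives $W(K_1)W(K_2)\le W(\frac12(K_1+K_2))^2$. Taking $\mathcal C(a,b)$ and its mirror image $\mathcal C(b,a)$ shows that $W(\mathcal C(a,b))\le W((a+b)\mathcal C_0)$. The sets $\mathcal C(j,z+1-j)$, for integers $1\le j\le z+1$, cover $z\mathcal C$. So
$$W(z\mathcal C_0)\le W(z\mathcal C)\le(z+1)\,W((z+1)\mathcal C_0).\qquad\square$$

## 7 Local approximation

For intensities that are close to each other, the Poisson and Gaussian sums agree up to a constant factor.

**Lemma 11.** Let $\lambda_0>0$ be an intensity on $[0,1]$ of total mass $\mu$, and let $K$ be a nonempty set of functions with $\|h\|_V\le D\le1$. If $\mu D^3\le b$, then
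$$\Big|\ln S(\{\lambda_0e^h:h\in K\})-\ln W(\sqrt{\lambda_0}\,K)\Big|$$
is bounded by a constant depending only on $b$.

**Proof** We may take $K$ finite, $D>0$ and $b>1$. Let $\tau(t)=\int_0^t\lambda_0$. The two sums are $\mathbb EY_1$ and $\mathbb EY_2$, where
$$\ln Y_1=\max_h\Big[\int h\,d(\Pi(\tau)-\tau)-\int\lambda_0(e^h-1-h)\Big],$$
$$\ln Y_2=\max_h\Big[\int h\,dB(\tau)-\frac12\int\lambda_0h^2\Big].$$
Use the coupling of Theorem 2, and let $\Xi=\sup_{t\le\mu}|\Pi(t)-t-B(t)|$. Then $|\ln Y_1-\ln Y_2|\le D\Xi+b$.

We have $Y_1\le\exp(D\sup_{t\le\mu}|\Pi(t)-t|)$, and similarly for $Y_2$. Doob's inequality gives $\mathbb EY_i^2\le8e^{C\mu D^2}\le8e^{Cb/D}$. By Theorem 2 with $T=b/D^3$, there is $b'$, depending only on $b$, such that $\mathbb EY_i^2\cdot\Pr(\Xi>b'/D)\le1$ for both $i$. By Cauchy–Schwarz,
$$\mathbb EY_1\le e^{b+b'}\,\mathbb EY_2+1,$$
and the same holds with the indices exchanged. Both expectations are at least $1$, so the lemma follows. □

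Let $\mathcal B(\mu,a,D)$ be the set of intensities $\mu\,\Phi(at+g(t))$ on $[0,1]$ with $g\in D\mathcal C$.

**Lemma 12.** If $M\to\infty$, $\mu=O(M^6)$, $a=O(1/M)$ and $D=O(1/M^2)$, then
$$\ln S(\mathcal B(\mu,a,D))\le\gamma(\mu D^2)^{1/5}+O(\ln M).$$

**Proof** Take $\lambda_0=\mu\Phi(at)$ and $h_g=\ln\Phi(at+g)-\ln\Phi(at)$. Then $\|h_g\|_V=O(D)$ and $\mu D^3=O(1)$, so Lemma 11 applies. The map $\sqrt\mu\,g\mapsto\sqrt{\lambda_0}\,h_g$ has Lipschitz constant $1+O(1/M)$ in $L^2$. By Theorem 1, the Gaussian sum is at most $W(z\mathcal C)$ with $z=(1+O(1/M))\sqrt\mu\,D$. Since $\sqrt\mu\,D=O(M)$, Corollary 10 gives the bound. □

## 8 Locating the extremal density

Adding the local contributions will lead to the integral of $q^{2/5}$, which we now maximize. Extremal problems of this form are classical in Sturm–Liouville theory [26].

Integration by parts gives $\int_{-\pi/2}^{\pi/2}\cos^{3/2}\theta\,d\theta=2\varpi/3$. Parametrize $u\in(0,1)$ by $\theta\in(-\frac\pi2,\frac\pi2)$ and define $J_*$ through
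$$du=\frac3{2\varpi}\cos^{3/2}\theta\,d\theta,\qquad J_*(u)=\cos^{3/2}\theta.$$
Then $J_*'=-\varpi\tan\theta$, so $J_*$ is concave. Its curvature measure has density $q_*=\frac23\varpi^2\cos^{-5}\theta$. Direct integration yields

$$\int_0^1J_*'^2=2\varpi^2,\qquad\int_0^1J_*^{-4/3}=3,\qquad\int_0^1q_*^{2/5}=\rho\stackrel{\rm def}=(108\varpi^4)^{1/5}.\tag{14}$$

Observe that $c_s=\gamma\rho\,\alpha^{2/5}$. When $s=0$, $\theta$ is an affine function of $Q(u)$, and the density is a rescaled $\cos^{3/2}x$.

**Lemma 13.** Let $q$ be the curvature measure of a positive concave $J$, and let $M\ge1$. Consider disjoint open intervals $U\subset(0,1)$, each of length at most $1/M$ times its distance from $\{0,1\}$. Then
$$\sum_U|U|^{3/5}q(U)^{2/5}\le(1+C/M)\,\rho.$$

**Proof** If $\psi$ is Lipschitz with compact support in $(0,1)$, then
$$\int\psi^2\,dq=\int J'\Big(\frac{\psi^2}J\Big)'=\int\Big[\psi'^2-\Big(\psi'-\frac{\psi J'}J\Big)^2\Big]\le\int\psi'^2.$$
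Taking $\psi=(J_*-\delta)_+$ and letting $\delta\to0$ gives $\int J_*^2\,dq\le2\varpi^2$.

By (5), $J_*$ varies by a factor of at most $e^{1/M}$ on each $U$. By Hölder's inequality, the sum is at most
$$(1+C/M)\Big(\int J_*^{-4/3}du\Big)^{3/5}\Big(\int J_*^2\,dq\Big)^{2/5}\le(1+C/M)\,3^{3/5}(2\varpi^2)^{2/5}.$$
The right side equals $(1+C/M)\rho$. □

## 9 The upper bound

Call an $s$-concave density *standard* if its median $x_0$ lies in $[0,1)$ and $1\le f(x_0)<2$. Let $\mathcal F$ be the set of standard densities.

For $f\in\mathcal F$, concavity gives $\bar u\le J(u)\le C$. Hence $f\le C$ and $|Q(u)-x_0|\le\bar u^{-\alpha}$. So the mass beyond distance $y$ from $x_0$, on either side, is at most $y^{-1-s}$. Concavity also gives $J(v)\ge J(u)/2$ for $v$ between $u$ and $\frac12$, that is,

$$f(y)\ge2^{-\alpha}f(x)\quad\text{for }y\text{ between }x\text{ and }x_0.\tag{15}$$

Integrating (15) between $x$ and $(x+x_0)/2$, we obtain

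$$f(x)\le C(1+|x-x_0|)^{-2-s}.\tag{16}$$

**Theorem 14.** For fixed $s>-1$,
$$\ln S(n\mathcal F)\le c_sn^{1/5}+O(n^{1/7}\ln^2n).$$

**Proof** Let $M=\lceil n^{1/7}\rceil$ and $u_0=2^{-\lceil\log n\rceil}$. We attach a short description to each $f\in\mathcal F$, and bound $S$ for the densities sharing a description.

*Blocks.* Divide $(u_0,1-u_0)$ into the intervals $(2^{-j-1},2^{-j})$, $j\ge1$, and their mirror images. By (5), each such interval $V$ has $q(V)\le C/|V|$. Cut $V$ into $M$ equal parts, and cut it also at the $M$-quantiles of $q|_V$. This gives $O(M\ln n)$ open intervals $U$ that satisfy the hypothesis of Lemma 13 and
$$|U|\,q(U)\le C/M^2.$$

Shrink each $Q(U)$ to the largest open subinterval with endpoints in $\frac1n\mathbb Z$, discarding it if there is none. Call the resulting intervals *blocks*, and from now on let $U$ denote their quantile intervals. Shrinking preserves both properties above. Let $y_-$ and $y_+$ be $Q(u_0)$ and $Q(1-u_0)$ rounded outward to $\frac1n\mathbb Z$. All these points are $O(n^\alpha)$.

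*Inside a block.* Rescale the block $(x,x+\ell)$ to $[0,1]$. The intensity $nf$ becomes
$$n\ell f(x+\ell t)=\mu\,\Phi(at+g(t)),\qquad\mu=n\ell f(x),\quad a=\varphi\Big(\frac{f(x+\ell)}{f(x)}\Big),$$
where $g$ is concave and vanishes at $0$ and $1$. Let $D=g'(0)-g'(1)$. By (5), $f$ varies by a factor $1+O(1/M)$ on the block. Using (4),
$$a=O(1/M),\qquad\mu=(1+O(1/M))\,n|U|,\qquad D=(1+O(1/M))\,\alpha|U|\,q(U).$$
These parameters satisfy the hypotheses of Lemma 12. By Lemma 13,

$$\gamma\sum_{\rm blocks}(\mu D^2)^{1/5}\le(1+C/M)\,c_sn^{1/5}.\tag{17}$$

Round $\mu$, $a$ and $D$ up to multiples of $1/n$. The intensity then lies below a member of the rounded set $\mathcal B$ whose mass is larger by $O(1)$. The quantity $(\mu D^2)^{1/5}$ also changes by $O(1)$.

*Outside the blocks.* The uncovered part of $[y_-,y_+]$ has length $O(M\ln n/n)$, and there $nf\le Cn$. The mass to the left of $y_-$ is at most $1/n$. So for $x<y_-$, (15) and (16) give
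$$nf(x)\le C\min\Big(\frac1{y_--x},\ \frac n{(1+|x|)^{2+s}}\Big).$$
The right side has integral $O(\ln n)$, and the right tail is treated in the same way. Outside the blocks, $nf$ therefore lies below a function of mass $O(M\ln n)$ determined by the blocks and $y_\pm$.

*Counting.* The description of $f$ consists of $y_\pm$, the blocks, and their rounded parameters. It has $O(M\ln n)$ entries, each with $n^{O(1)}$ possible values. By (P2), (P3), Lemma 12 and (17), the intensities sharing a description have
$$\ln S\le c_sn^{1/5}+O(M\ln^2n).$$
There are $\exp(O(M\ln^2n))$ descriptions, and (P1) completes the proof. □

## 10 The lower bound

**Theorem 15.** Fix $s>-1$ and $\epsilon>0$, and let $k/n^{1/5}\to\infty$. For all large $n$ there are an integer $k'\le\min(k,n^2)$ and a set $\mathcal G$ of $s$-concave densities on $(0,1)$ such that:

1. the functions $\ln f$, $f\in\mathcal G$, are bounded and Lipschitz, with constants depending only on $s$ and $\epsilon$;
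2. the Shtarkov sum of $n$ independent samples from $\mathcal G$, quantized to $k'$ equal cells, is at least $\exp((c_s-\epsilon)n^{1/5})$.

**Proof** Fix a small $\delta>0$. Take the density with $Q'=J_*^{-\alpha}$, restrict it to the quantiles $[\delta,1-\delta]$, and map that range affinely onto $[0,1]$. This gives a smooth positive function $f_0$ of mass $1-2\delta$. For $v=\varphi(f_0)$, Equation (4) gives $v''=-\alpha q_*f_0^{2+s}<0$, where $q_*$ is evaluated at the corresponding quantile. Hence

$$\int_0^1\big(f_0^{1-2s}\,v''^{\,2}\big)^{1/5}dx=\alpha^{2/5}\int_\delta^{1-\delta}q_*^{2/5}\,du.\tag{18}$$

Fix a large $b$, and let
$$M=\lceil n^{1/5}/b\rceil,\qquad N=\min(\lfloor k/M\rfloor,n),\qquad k'=MN.$$
Both $M$ and $N$ tend to infinity. Divide $[0,1]$ into $M$ equal blocks of $N$ cells each. Let $\bar v$ interpolate $v$ linearly on each block, and let $\kappa_j$ be the minimum of $|v''|$ on block $j$. Consider all functions $w$ that on block $j$ equal
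$$\bar v(x)+\kappa_jM^{-2}g_j(Mx-j+1),\qquad g_j\in\mathcal C_0.$$

At the left end of block $j$, the slope of $v$ exceeds that of $\bar v$ by at least $\kappa_j/(2M)$, so the slope of $w$ is at most that of $v$. Similarly, at the right end the slope of $w$ is at least that of $v$. Thus $w$ is concave for every choice of the $g_j$, with slopes between $v'(1)$ and $v'(0)$. Also $w=v+O(M^{-2})$. Let $\mathcal G$ consist of the functions $\Phi(w)$, normalized to mass one. Then the first assertion holds.

Let $\Lambda$ be the set of intensities obtained by averaging $n\Phi(w)$ over each cell. Rescale block $j$ to $[0,1]$, write $\lambda_g$ for the intensity there when $g_j=g$, and put $h_g=\ln(\lambda_g/\lambda_0)$. On each cell, $h_g$ equals a value taken in that cell by
$$\ln\Phi(\bar v+\kappa_jM^{-2}g)-\ln\Phi(\bar v)=(1+O(1/M))\,f_0(j/M)^{-s}\,\kappa_jM^{-2}g.$$
The left side has Lipschitz constant $O(M^{-2})$, so $\|h_g\|_V=O(M^{-2})$. The mass of $\lambda_0$ is $O(n/M)$, and $n/M^7\to0$. For large $n$, Lemma 11 therefore applies with an absolute constant.

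Since $\lambda_0$ is monotone and $n/M^5\le b^5$, the norms $\|\sqrt{\lambda_0}\,h_g\|_V$ stay bounded as $n$ grows. Uniformly in $j$ and $g$, the function $\sqrt{\lambda_0}\,h_g$ is within $O(1/M+1/N)$ of $z_jg$, where
$$z_j^2=nM^{-5}f_0(j/M)^{1-2s}\kappa_j^2.$$
By Lemma 3 and Corollary 10, block $j$ has $\ln S\ge\gamma z_j^{2/5}-C_\delta\ln b$ for large $n$, with $C_\delta$ independent of $b$. By (P2) and (18),

$$\liminf_{n\to\infty}\frac{\ln S(\Lambda)}{n^{1/5}}\ge\gamma\alpha^{2/5}\int_\delta^{1-\delta}q_*^{2/5}\,du-\frac{C_\delta\ln b}b.\tag{19}$$

By (14), we can choose $\delta$, and then $b$, so that the right side exceeds $c_s-\epsilon/2$.

Finally we return to blocklength $n$. All intensities in $\Lambda$ have mass $(1-2\delta+o(1))n$, and they lie below a common intensity whose mass is also $(1-2\delta+o(1))n$. By the Poisson tail bound, strings longer than $n$ contribute at most $e^{o(n)}e^{-\Omega(n)}\le1$ to $S(\Lambda)$. The strings of each length $j\le n$ contribute at most the quantized Shtarkov sum of $\mathcal G$ at length $j$, which is at most that at length $n$. The latter is thus at least $(S(\Lambda)-1)/(n+1)$, and (19) gives the second assertion. □

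## 11 Evaluation of the redundancy

**Theorem 16.** Fix $s>-1$. As $n\to\infty$, uniformly in $k\ge1$,
$$\hat R(\mathcal L^n_{s,k})\le\log k+(c_s\log e)\,n^{1/5}+O(n^{1/7}\log^2n).$$
If $k/n^{1/5}\to\infty$, then
$$\hat R(\mathcal L^n_{s,k})=\log k+(c_s\log e+o(1))\,n^{1/5}.$$

**Proof** Let $f$ be $s$-concave on $[0,k]$ with median $x_0$. Let $\tau$ be the integer power of $2$ with $1\le\tau f(x_0)<2$, and let $i=\lfloor x_0/\tau\rfloor$. Then $x\mapsto\tau f(\tau(i+x))$ is standard. In particular $f\le C/\tau$, so $\tau\le Ck$.

There are at most $Ckn^\alpha$ pairs $(\tau,i)$ with $\tau\ge n^{-\alpha}$. By (P1) and (P4), each contributes at most $e\sqrt n\,S(n\mathcal F)$ to Shtarkov's sum.

If $\tau<n^{-\alpha}$, then (16) gives $nf(x)\le C|x-x_0|^{-2-s}$. Fix a cell containing $x_0$, and consider the cell averages of $nf$. Outside this cell and its two neighbors, they lie below a fixed intensity of mass $C$. Each of the three remaining cells has mass at most $n$, which we round up to an integer. By (P1)–(P4), all these densities together contribute at most $Ckn^{7/2}$. The upper bound now follows from Theorem 14.

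For the lower bound, place $\lfloor k/k'\rfloor$ copies of the collection of Theorem 15 on disjoint sets of $k'$ consecutive cells. Their Shtarkov sums add, and $\lfloor k/k'\rfloor\ge k/(2n^2)$. Since $\epsilon$ is arbitrary, the theorem follows. □

**Theorem 17.** For fixed $s>-1$, as $n\to\infty$,
$$\hat R(\mathcal L^n_{s,\Psi})=(c_s\log e+o(1))\,n^{1/5}.$$

**Proof** Every $s$-concave density induces the same distribution on patterns as some standard density. The upper bound thus follows from (P4) and Theorem 14.

For the lower bound, take $\mathcal G$ from Theorem 15, with blocklength and alphabet size $n-2$. The pattern has density
$$p_f(\bar\psi)=\iint|b|^{n-2}f(a)f(a+b)\prod_{i=3}^nf(a+b\psi_i)\,da\,db.$$
Let $\bar x\in(0,1)^n$. For $0<t<r<1/n$, the string $t+(1-r)\bar x$ has the same pattern as $\bar x$, lies in $(0,1)^n$, and differs from $\bar x$ by at most $1/n$ in each coordinate. The corresponding pairs $(a,b)$ fill a region of area $|x_2-x_1|/(2n^2)$. By the first assertion of Theorem 15, for $f\in\mathcal G$,
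$$p_f(\Psi(\bar x))\ge\frac{|x_2-x_1|^{n-1}}{C_\epsilon n^2}\prod_{i=3}^nf(x_i).$$
Multiply by $|x_2-x_1|^{2-n}$, maximize over $f$, and integrate over $(0,1)^n$. Since $d\bar x=|x_2-x_1|^{n-2}dx_1\,dx_2\,d\bar\psi$,
$$\int\sup_{f\in\mathcal G}p_f(\bar\psi)\,d\bar\psi\ge\frac1{3C_\epsilon n^2}\int\sup_{f\in\mathcal G}\prod_{i=3}^nf(x_i)\,dx_3\cdots dx_n.$$
The last integral is at least its quantized version, which is at least $\exp((c_s-\epsilon)(n-2)^{1/5})$. □
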